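# ON THE LIMITS OF PIVOTING IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall (1992) showed that, in kernel regression with bandwidth $h$ and identically distributed errors, studentizing reduces the error of the bootstrap distribution estimate from $n^{-1/2}$ to $n^{-1}h^{-1/2}$. We find the exact minimax orders of both errors, over all estimators of the distribution function on a bounded range. The kernel is nonnegative, the errors have a bounded density and $p>2$ moments, and the mean is Hölder continuous with exponent $s$. No estimator and no studentization can improve on $n^{-1}h^{-1/2}$. When $h=n^{-1/5}$, that rate is attainable for Hall's pivot if and only if $p\ge6$ and $s\ge9/20$. For regular designs we find the optimal consistent studentization. For random designs and sufficiently many moments we find an exact trade-off between the precision of the variance estimator and the accuracy with which the distribution of the pivot can be estimated. With $h=n^{-1/5}$, every variance estimator with mean squared error $O(n^{-1})$ needs $s\ge9/20$ to give Hall's rate, whereas a slower, randomized one gives it for all $s\ge1/4$.

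*Key words and phrases.* Bootstrap, Edgeworth expansion, heavy tails, minimax lower bound, nonparametric regression, pivot, variance estimation.

## 1. Introduction

Hall [9] compared the residual bootstrap for a kernel regression estimator with and without studentization. For errors with sufficiently many moments he obtained the respective accuracies $n^{-1}h^{-1/2}$ and $n^{-1/2}$, and he traced the success of pivoting to the $\sqrt n$-consistency of the variance estimator. These are statements about one method. We ask whether another method can do better, what assumptions the rates need, and whether a $\sqrt n$-consistent variance estimator is the right one to use.

For independent and identically distributed samples, optimality of bootstrap distribution estimates was studied by Beran [2] and Singh and Babu [16], and the effect of heavy tails by Hall [8]. In regression, Neumann [13] and Calonico, Cattaneo and Farrell [4] developed coverage expansions under heteroscedasticity. Optimality in [4] is within a class of Wald-type intervals.

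The closest lower bounds we know of concern the error variance. When the mean has Hölder exponent $s<1/4$, the variance can be estimated at rate $n^{-2s}$ in a regular design (Wang, Brown, Cai and Levine [18]) and $n^{-4s/(4s+1)}$ in a random design (Shen, Gao, Witten and Han [15], Aronow and Lopatto [1]). These results do not settle our questions, since the purpose of a pivot is to cancel errors of scale.

We shall treat nonnegative kernels, and errors with a bounded density and a bounded $p$th moment. Our subject is estimation of the distribution function, not coverage error. The estimators attaining our bounds use Fourier inversion rather than resampling, and may depend on $s$ and $p$. For $h=n^{-1/5}$, where Hall's rate is $n^{-9/10}$, the conclusions include the following.

(i) No studentization and no estimator can improve on $n^{-9/10}$.

(ii) For Hall's pivot this rate is attainable if and only if $p\ge6$ and $s\ge9/20$. If $s\le1/4$ and $p\ge4$, his pivot gains nothing over the nonpivotal statistic.

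(iii) If $s\ge1/4$ and $2<p<5/2$, his pivot does harm. It raises the minimax error from $n^{3/10-p/5}$ to $n^{2/p-1}$. A modified variance estimator removes this loss, and is optimal among consistent ones in a regular design.

(iv) In a random design, every variance estimator with mean squared error $O(n^{-1})$ needs $s\ge9/20$ to give $n^{-9/10}$. For large $p$, a randomized estimator with precision only $n^{-1/10}$ gives that rate for every $s\ge1/4$. No studentization gives it for $s<1/4$.

Thus $\sqrt n$-consistency can itself be the obstacle. Jansson [10] found a related benefit of imprecise variance estimators for particular time series tests.

We borrow several devices. Moment-matched random means are used in [15, 18], and bumps whose squares sum to one in [1]. Close pairs of design points are used in [12, 15], and are combined with further neighbours in [1, 6]. Our change of measure is of the kind used in [3, 5]. Recovering a characteristic function from that of a linear form is a classical idea [11].

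Section 2 treats Hall's two statistics and Section 3 treats general studentizations. Section 4 states two expansions, and Section 5 contains the proofs.

## 2. Main ideas

Let $Y_i=g(x_i)+e_i$ for $1\le i\le n$, with $x_1<\dots<x_n$, and put $N=nh$. The kernel estimator at $x$, minus its mean, is a known multiple of

$$U=\sum_i w_ie_i,\qquad w_i=\frac{K\{(x-x_i)/h\}}{[\sum_jK\{(x-x_j)/h\}^2]^{1/2}}.$$

Write $\operatorname{av}$ for an average over all available $i$. Hall's pivot is $T=U/\hat\sigma$, where

$$\hat\sigma^2=\operatorname{av}\Big(\sum_{l=0}^m d_lY_{i+l}\Big)^2,\qquad \sum d_l=0,\qquad\sum d_l^2=1,$$

for a fixed sequence $\{d_l\}$. We assume the following throughout.

(a) The design is *regular*, $x_i=i/n$, or *random*. A random design is an ordered sample, independent of the errors, from a fixed density on $[0,1]$ bounded away from zero and infinity.

(b) $K$ is nonnegative, compactly supported and of bounded variation, $\int K>0$, and $0<x<1$.

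(c) $n^{-1+c_0}\le h\le n^{-c_0}$ for some $c_0>0$.

(d) The errors are independent with common law $F$, mean zero, variance $\sigma^2$, density at most $B$, and $E|e_1|^p\le B$. Here $p>2$, and $B\ge1$ exceeds a constant depending on $p$.

(e) $|g(y)-g(z)|\le|y-z|^s$, where $0<s\le1$.

Let $\tilde\sigma$ be a positive statistic, possibly randomized, and let $H$ be the distribution function of $U/\tilde\sigma$ given the design. Fix $u_0\ge1$ and define

$$R(\tilde\sigma)=\inf_{\hat H}\ \sup_{g,F}\ E\sup_{|u|\le u_0}|\hat H(u)-H(u)|,$$

where the infimum is over all estimators. The nonpivotal case is $R(1)$. All bounds below hold for large $n$, uniformly in $g$ and $F$, and $c,C$ denote positive constants.

Put $q(y)=\min(y^{-p},n^{-1/2}y^{-p/2})$ and

$$r_U=\max_{1\le y\le\sqrt N}y^2q(y),\qquad r_*=N^{-1/2}\max_{1\le y\le\sqrt N}y^3q(y),\qquad r_T=r_*+\sup_{y\ge\sqrt N}y^2q(y).$$

Let $\rho=n^{-4s/(4s+1)}$ if the design is random and $s<1/4$. Let $\rho=n^{-2s}$ otherwise.

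**Theorem 2.1.** *Under (a)–(e),*

$$R(1)\asymp r_U+\rho,\qquad R(\hat\sigma)\asymp r_T+\rho.$$

The rates are as follows.

| | $N\ge n^{2/p}$ | $N\le n^{2/p}$ |
|---|---|---|
| $r_U$, $p\le4$ | $n^{2/p-1}$ | $n^{-1/2}N^{1-p/4}$ |
| $r_U$, $p\ge4$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $r_*$, $p\le3$ | $N^{1-p/2}$ | $n^{-1/2}N^{1-p/4}$ |
| $r_*$, $3\le p\le6$ | $N^{-1/2}n^{3/p-1}$ | $n^{-1/2}N^{1-p/4}$ |
| $r_*$, $p\ge6$ | $n^{-1}h^{-1/2}$ | $n^{-1}h^{-1/2}$ |

We have $r_T\asymp r_*$ unless $p<4$ and $N<n^{2/p}$, in which case $r_T\asymp n^{2/p-1}$. The lower bounds $r_U,r_*,r_T$ hold even if $g$ is known to be zero, so smoothness beyond $s=1/2$ does not help.

To interpret the rates, note that $q(y)$ is the probability that can be moved to the point $y$ without violating (d) and without being detected. For $y\le\sqrt N$, each unit of this probability changes the law of $U$ by about $y^2$. Studentizing cancels that change and leaves $y^3/\sqrt N$. For $y>\sqrt N$ the change in $\hat\sigma^2$ is still $y^2$, but it is no longer matched by the change in $U$.

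We end the section with the lemma through which $q$ enters the upper bounds.

**Lemma 2.1.** *Let $Z_1,\dots,Z_{n'}$ be $m$-dependent, with $n'\asymp n$ and $E|Z_i|^p\le C$. Suppose $|k(z)|\le\Psi(|z|)$, where $\Psi$ is nondecreasing. Then*

$$E|\operatorname{av}\{k(Z_i)-Ek(Z_i)\}|\le C\sup_{y\ge1}q(y)\Psi(y).$$

**Proof.** Call the supremum $r$. For $|z|\le n^{1/p}$ we have $|k(z)|^2\le nr^2(1+|z|^p)$, so this part of the average has variance $O(r^2)$. For $|z|>n^{1/p}$ we have $|k(z)|\le r|z|^p$, so the other part has absolute mean $O(r)$. □

## 3. The effect of the variance estimator

By (d), $(\sqrt{12}B)^{-1}\le\sigma\le B$. A *scale estimator* is a statistic with values in $\mathcal J=[(4B)^{-1},2B]$. It is *consistent* if $\sup_{g,F}E(\tilde\sigma-\sigma)^2\to0$.

The discussion in Section 2 suggests limiting the influence of differences larger than $\sqrt N$. Define

$$D_i=Y_{i+2}-\tfrac12(Y_i+Y_{i+1}),\qquad \psi(z)=2N\{1-\cos(z/\sqrt N)\},\qquad \check\sigma^2=\tfrac23\operatorname{av}\psi(D_i).$$

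**Theorem 3.1.** *Assume (a)–(e).*

*(i) Every positive statistic satisfies $R(\tilde\sigma)\ge cr_*$.*

*(ii) $R(\check\sigma)\le C(r_*+\rho)$. The same holds after truncating $\check\sigma$ to $\mathcal J$, which gives a consistent scale estimator.*

*(iii) If the design is regular, every consistent scale estimator satisfies $R(\tilde\sigma)\ge c(r_*+\rho)$.*

In a random design the term $\rho$ can be reduced, but only by giving up precision.

**Theorem 3.2.** *Assume (a)–(e), with a random design. Let $0<\beta\le1$ and $\beta<8s/(4s+1)$.*

*(i) Every positive statistic satisfies $R(\tilde\sigma)\ge cN^{-1/2}(n^{-1/2}+\rho)$.*

*(ii) Every scale estimator with $\sup_{g,F}E(\tilde\sigma-\sigma)^2=O(n^{-\beta})$ satisfies*

$$R(\tilde\sigma)\ge c\big\{N^{-1/2}(n^{-1/2}+\rho)+n^{-2s(2-\beta)}\big\}.\tag{3.1}$$

*(iii) If $p$ exceeds a constant depending on $s,\beta,c_0$, some such estimator attains the order in (3.1). It is randomized when $\beta<1$.*

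Conclusion (iv) of Section 1 follows on taking $\beta$ equal or close to $1$ in (ii), and $\beta=1/5$ in (iii). The estimator in (iii) uses about $n^\beta$ very close pairs of design points. It adds noise chosen so that the first several moments of $\tilde\sigma^2/\sigma^2$ are almost free of $F$.

## 4. Expansions

Call a design *good* if at most $CN$ weights are nonzero, every weight is at most $CN^{-1/2}$, and every spacing is at most $n^{-1/2}$. Since $\sum w_i^2=1$, at least $cN$ weights then exceed $cN^{-1/2}$, and $\sum w_i^3\asymp N^{-1/2}$.

In the random case, whenever an integer $k=\lceil n^\beta\rceil$ with $0<\beta<1$ is specified, we also require $2k$ disjoint *close triples*. These are triples of consecutive design points with zero weights, whose first two points are within $Ck/n^2$ of each other.

A design is good with probability $1-O(n^{-2})$, by binomial tail bounds. For the spacings and triples, use the fact that the spacings are at most $CE_i/(E_1+\dots+E_{n+1})$, with $E_i$ independent standard exponential. The first $cn$ points lie to the left of the kernel window with the required probability.

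Bad designs can therefore be ignored. From now on $P$ and $E$ are conditional on a good design, and $\bar E$ also integrates over good designs.

Let $\chi$ be the characteristic function of $F$. For $|t|\le\log n$ put $\ell(t)=\log Ee^{\mathrm itU}$. We shall see that $\operatorname{Re}\ell(t)\le-2c_1t^2$ for a known $c_1>0$. Define

$$(\mathcal I\varphi)(y)=\frac12-\frac1\pi\int_0^{\log n}\operatorname{Im}\{e^{-\mathrm ity}\varphi(t)\}\frac{dt}t,\qquad G=\mathcal I(e^\ell).$$

The function $G$ is a smoothed version of the distribution function of $U$. The first expansion says that it can be estimated with an error that is mostly an error of scale.

**Theorem 4.1.** *Assume (a)–(e), and put $\gamma=\check\sigma^2-E\check\sigma^2$. There is an estimator $\hat G$ such that*

$$\bar E\sup_y|\hat G(y)-G(y)-\tfrac12\gamma G''(y)|\le C(r_*+\rho).$$

The second is a version of Hall's expansion (2.6) for heavy tails and rough means. Let $\tilde\sigma$ be $\hat\sigma$ or $\check\sigma$, and correspondingly let $r$ be $r_T$ or $r_*$. For $\check\sigma$ take $(d_0,d_1,d_2)=\sqrt{2/3}\,(-\frac12,-\frac12,1)$. Put

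$$\bar\sigma^2=E\tilde\sigma^2,\qquad b=\operatorname{av}\Big\{\sum_ld_lg(x_{i+l})\Big\}^2.$$

Let $\mu_3=Ee_1^3/\sigma^3$ if $p\ge3$, and $\mu_3=0$ if $p<3$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density.

**Theorem 4.2.** *Assume (a)–(e). Uniformly over good designs and $|u|\le u_0$,*

$$H(u)=G(u\bar\sigma)+\frac{\sum w_i}{2n}\mu_3u^2\phi(u)+O\{(nN)^{-1/2}+n^{-1/2}b+n^{-c}r\}.$$

## 5. Proofs

### 5.1. Preliminaries

The difference $e_1-e_2$ has bounded density and variance. Hence, with probability at least $1/2$, the distance from $\tau(e_1-e_2)$ to $2\pi\mathbb Z$ exceeds $c\min(|\tau|,1)$. This gives

$$|\chi(\tau)|\le1-c\min(\tau^2,1),\tag{5.1}$$

and with it the stated bound on $\operatorname{Re}\ell$.

In $Ee^{\mathrm itU}=\prod\chi(tw_i)$, apply Plancherel's identity to two factors with $w_i\ge cN^{-1/2}$, and (5.1) to the rest. This shows that $\int_{|t|>\log n}|Ee^{\mathrm itU}|\,dt=O(n^{-2})$. So $U$ has a bounded density. The inversion formula [7], which is $\mathcal I$ with upper limit $\infty$, gives $P(U\le y)=G(y)+O(n^{-2})$.

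Each derivative of $G$ is bounded. Put $\nu=N^{1-\min(p,3)/2}$. Taylor expansion gives $\ell(t)=-\sigma^2t^2/2+O\{\nu(t^2+t^4)\}$, and therefore

$$G''(y)+yG'(y)/\sigma^2=O(\nu)\quad\text{for bounded }y.\tag{5.2}$$

Put $\alpha=\min(p,4)/2$, $a_*=N^{2-\alpha}/n$ and $a_T=n^{1-\alpha}$, so that $n^{-1}\le a_*\le a_T$. Then

$$(nN)^{-1/2}\le r_*\le r_U,\qquad \nu r_U\le r_*,\qquad a_*\le n^{-c}r_*,\qquad a_T\le n^{-c}r_T.\tag{5.3}$$

The first two statements follow from the table, as do the last two when $p\ge4$. For $p<4$, compare the table with the identities

$$a_*=hN^{1-p/2}=(n^{-1/2}N^{1-p/4})^2,\qquad a_T=h^{p/2-1}N^{1-p/2}=(n^{2/p-1})^{p/2}.$$

Both $\hat\sigma^2$ and $\check\sigma^2$ have the form $\operatorname{av}f(\sum d_lY_{i+l})$, where

$$f\ge0,\qquad|f''|\le2,\qquad 0\le z^2-f(z)\le C\min(z^2,z^4/N).$$

For $\check\sigma$ we also have $f\le CN$ and $|f'|\le C\sqrt N$. These bounds and the moments of spacings give

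$$\bar\sigma^2=\sigma^2+b+O(N^{1-\alpha}),\qquad \bar Eb\le Cn^{-2s},\qquad \bar Eb^2\le Cn^{-4s}\le C\rho.\tag{5.4}$$

Also $b=o(1)$ on good designs.

Write $Q=\tilde\sigma^2-\bar\sigma^2=\sum Q_j$, where the $Q_j$ are the centred terms of the average. Let $a$ be $a_T$ for $\hat\sigma$ and $a_*$ for $\check\sigma$. Any sum $Q'$ of $k$ of the $Q_j$ satisfies

$$E\min(Q'^2,|Q'|)\le Cak/n.\tag{5.5}$$

For $\check\sigma$ this bound holds for $EQ'^2$ itself, since $Ef^2\le CN^{2-\alpha}$. For $\hat\sigma$, split $Q'$ into $m+1$ sums of independent centred variables and use the inequality $E|\sum Z_j|^\alpha\le2\sum E|Z_j|^\alpha$ of [17]. From the first case and Lemma 2.1,

$$E\gamma^2\le Ca_*,\qquad E|\gamma|\le Cr_U.\tag{5.6}$$

Finally, if $v\ge c$ and $v+z\ge0$, then

$$\Big|\sqrt{v+z}-\sqrt v-\frac z{2\sqrt v}\Big|+(\sqrt{v+z}-\sqrt v)^2\le C\min(z^2,|z|).\tag{5.7}$$

### 5.2. Proof of Theorem 4.1

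Put $\Delta_i=ED_i$. Near zero, $D_i-\Delta_i$ has log characteristic function

$$\Lambda(\tau)=\log\chi(\tau)+2\log\chi(-\tau/2).$$

Let $\varphi_\Delta$ and $\lambda_j$ be the characteristic function and cumulants of the empirical distribution of the $\Delta_i$. Telescoping gives $\lambda_1=O(n^{-1})$. Since $\max|\Delta_i|\le Cn^{-s/2}$, any sufficiently large fixed $M$ satisfies

$$\log\varphi_\Delta(\tau)=\sum_{j=1}^M\lambda_j(\mathrm i\tau)^j/j!+O(\tau^2/n),\qquad|\tau|\le1.\tag{5.8}$$

**Lemma 5.1.** *There are estimators with $\bar E|\hat\lambda_j-\lambda_j|\le C\rho$ for $2\le j\le M$.*

**Proof.** We have $|\lambda_j|\le C\operatorname{av}\Delta_i^2$, so $\hat\lambda_j=0$ suffices if $\rho=n^{-2s}$.

Otherwise take $k=\lceil\rho^{-2}\rceil$ close triples. Write the responses in one of them as $Y,Y',Y''$, with means $z+\eta$, $z-\eta$, $z+\Delta$. Then $\eta^2\le C(k/n^2)^{2s}\le C\rho$, and

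$$\begin{aligned}Ee^{\mathrm i\tau\{Y''-(Y+Y')/2\}}&=e^{\Lambda(\tau)}e^{\mathrm i\tau\Delta},\\ \tfrac12E\{e^{\mathrm i\tau(Y''-Y)}+e^{\mathrm i\tau(Y''-Y')}\}&=|\chi(\tau)|^2e^{\mathrm i\tau\Delta}\cos\tau\eta,\\ E\cos\tau(Y-Y')&=|\chi(\tau)|^2\cos2\tau\eta.\end{aligned}$$

Let $A_1,A_2,A_3$ be the corresponding sample averages over the $k$ triples. Let $A_0=\operatorname{av}e^{\mathrm i\tau D_i}$, which has mean $e^{\Lambda}\varphi_\Delta$. All four have standard deviation $O(\rho)$.

For small fixed $\tau$ their means lie in the disc of radius $1/2$ about $1$. Project each $A_j$ onto that disc. Then $\log A_0-\log A_1+\log A_2-\log A_3$ estimates $\log\varphi_\Delta(\tau)$ with mean absolute error $O(\rho)$. Do this at $M$ distinct small positive values of $\tau$, and solve the Vandermonde system (5.8). □

For a function $\Psi(\tau)=O(\tau^2)$ define

$$(\mathcal A\Psi)(t)=\sum_i\sum_{j\ge0}(-2)^j\Psi\{(-\tfrac12)^jtw_i\}.$$

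Telescoping gives $\mathcal A\Lambda=\ell$. Also, $\mathcal A$ maps $\tau^2$ to $\frac23t^2$.

Put $\zeta(\tau)=\operatorname{av}(e^{\mathrm i\tau D_i}-1-\mathrm i\tau D_i)$. Let $\hat\Lambda(\tau)$ equal $\log(1+\zeta)$ if $|\zeta|\le|\tau|$, and $\zeta$ otherwise. Our estimator is

$$\hat\ell=\mathcal A\Big\{\hat\Lambda-\sum_{j=2}^M\hat\lambda_j(\mathrm i\tau)^j/j!\Big\},\qquad \hat G=\mathcal I(e^{\Pi\hat\ell}),$$

where $\Pi$ is projection onto the half-plane $\operatorname{Re}z\le-c_1t^2$. Only values $|\tau|\le CN^{-1/2}\log n$ are used.

We have $1+E\zeta=e^\Lambda\varphi_\Delta-\mathrm i\tau\lambda_1$. By (5.8),

$$\log(1+E\zeta)=\Lambda+\sum_{j=2}^M\lambda_j(\mathrm i\tau)^j/j!+O(\tau^2/n).\tag{5.9}$$

Since $E\zeta=O(\tau^2)$,

$$|\hat\Lambda-\log(1+E\zeta)-(\zeta-E\zeta)|\le C|\tau|\,|\zeta-E\zeta|.\tag{5.10}$$

Indeed, if $|\zeta|\le|\tau|$, this is a Lipschitz bound for $\log(1+z)-z$. Otherwise the left side is $O(\tau^4)$ and $|\zeta-E\zeta|\ge|\tau|/2$.

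Next, $\zeta-E\zeta=-\frac34\tau^2\gamma+W(\tau)$, where $W$ is the centred average of $k_\tau(D_i)$ and

$$k_\tau(z)=e^{\mathrm i\tau z}-1-\mathrm i\tau z+\tfrac12\tau^2\psi(z).$$

Put $\theta=|\tau|\sqrt N$ and $v=|z|/\sqrt N$. Then $|k_\tau|\le\theta^3v^3+\theta^2v^4$ for $v\le1$, and $|k_\tau|\le2(\theta v)^\alpha+2\theta^2$ for $v\ge1$. Hence

$$|k_\tau(z)|\le C(\theta^\alpha+\theta^3)\min(v^3,v^\alpha).$$

Because $y^\alpha q(y)$ is nonincreasing, Lemma 2.1 gives $E|W(\tau)|\le C(\theta^\alpha+\theta^3)r_*/N$. As $\alpha>1$, these bounds can be summed in the series for $\mathcal A$. Combining them with (5.3), (5.6), (5.9), (5.10) and Lemma 5.1, we obtain

$$\bar E|\hat\ell(t)-\ell(t)+\tfrac12\gamma t^2|\le C(|t|+|t|^3)(r_*+\rho).$$

The map $z\mapsto e^{\Pi z}$ has Lipschitz constant $e^{-c_1t^2}$. Furthermore,

$$|e^{\Pi(\ell-\gamma t^2/2)}-e^\ell(1-\tfrac12\gamma t^2)|\le C\gamma^2(t^2+t^4)e^{-c_1t^2}.$$

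This follows from Taylor's theorem if $|\gamma|\le2c_1$, and from the Lipschitz bound otherwise. Integrate the last two displays against $dt/t$, the first with the factor $e^{-c_1t^2}$, and use (5.6). □

### 5.3. Proof of Theorem 4.2

Put $V=U-u(\tilde\sigma-\bar\sigma)$, so that $H(u)=P(V\le u\bar\sigma)$. Fix a small $\eta\in(0,c_0)$.

*Frequencies $|t|\le n^\eta$.* By (5.5) and (5.7),

$$Ee^{\mathrm itV}=Ee^{\mathrm itU}-\frac{\mathrm itu}{2\bar\sigma}E(Qe^{\mathrm itU})+O\{(|t|+t^2)a\}.$$

Let $U_j$ be the part of $U$ containing $e_j,\dots,e_{j+m}$. Then

$$E(Q_je^{\mathrm itU})=E\{Q_j(e^{\mathrm itU_j}-1)\}\,Ee^{\mathrm it(U-U_j)},$$

and only $O(N)$ of these terms are nonzero. With $Z_j=\sum_l|e_{j+l}|$ we have $|Q_j|\le C(1+Z_j^2)/n$ and $|U_j|\le CN^{-1/2}Z_j$.

If $p<3$, the bound $|e^{\mathrm iz}-1|\le2|z|^{2\alpha-2}$ gives $E(Qe^{\mathrm itU})=O\{(1+|t|)a_*\}$.

If $p\ge3$, use instead $|e^{\mathrm iz}-1-\mathrm iz|\le2|z|^{2\alpha-2}$, together with

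$$Ee^{\mathrm it(U-U_j)}=e^{-\sigma^2t^2/2}+O\{(1+|t|^3)N^{-1/2}\}.$$

The result is $E(Qe^{\mathrm itU})=\mathrm itE(QU)e^{-\sigma^2t^2/2}+O\{(1+t^4)a_*\}$. Replacing $f(z)$ by $z^2$ changes $E(QU)$ by $O(a_*)$, because $z^2-f(z)\le C|z|^{2\alpha-1}N^{3/2-\alpha}$. After this replacement, $E(QU)$ equals

$$\operatorname{av}\Big[\mu_3\sigma^3\sum_ld_l^2w_{i+l}+2\sigma^2\Big\{\sum_ld_lg(x_{i+l})\Big\}\sum_ld_lw_{i+l}\Big].$$

The second term contributes $O(n^{-1})$, since $K$ has bounded variation and $\sum d_l=0$. Thus, for every $p>2$,

$$Ee^{\mathrm itV}=Ee^{\mathrm itU}+\frac{u\mu_3\sigma^3\sum w_i}{2n\bar\sigma}\,t^2e^{-\sigma^2t^2/2}+O\{(|t|+|t|^5)a\}.\tag{5.11}$$

*Frequencies $n^\eta\le|t|\le(nN)^{1/2}$.* Let $k=\lceil n^\eta\max(N/t^2,1)\rceil$, which is $o(N)$. Choose a set $I$ of $k$ indices, more than $m$ apart, with $w_i\ge cN^{-1/2}$. Let $Q'$ be the sum of those $Q_j$ that involve an error indexed by $I$.

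Discard the event $|Q-Q'|>\bar\sigma^2/2$. For $\hat\sigma$, also discard the event that $|e_j|>\sqrt n$ for some $j\notin I$. These events have probability $O(a)$ and depend only on errors outside $I$.

Put $v=\bar\sigma^2+Q-Q'$, and replace $\tilde\sigma$ by $\sqrt v+Q'/(2\sqrt v)$. By (5.5) and (5.7), this changes $Ee^{\mathrm itV}$ by at most $C|t|ak/n\le Cn^\eta a$.

Now condition on the errors outside $I$. The modified $V$ is a constant plus a sum of independent terms, one for each $i\in I$. By the bounds on $f'$ and $f''$, each term has the form $w_i'e_i+O(e_i^2/n)$, where $w_i'=w_i+O(n^{-1/2})\asymp N^{-1/2}$. By (5.1), its characteristic function has modulus at most

$$1-c\min(t^2/N,1)+C|t|/n.$$

Here $|t|/n\le h^{1/2}\min(t^2/N,1)$, so the product over $I$ is at most $\exp(-cn^\eta)$. Hence $|Ee^{\mathrm itV}|\le Cn^\eta a$. The two main terms of (5.11) are $O(n^{-2})$ in this range.

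*Inversion.* Esseen's inequality [14, Chapter V] compares a distribution function with a function of bounded variation that has the same limits and a bounded derivative. If their Fourier–Stieltjes transforms differ by $\delta(t)$, their uniform distance is at most $C\int_{-L}^L|\delta(t)/t|\,dt+C/L$. With $L=(nN)^{1/2}$ it gives

$$P(V\le y)=G(y)+\frac{u\mu_3\sum w_i}{2n\bar\sigma}\,y\phi(y/\sigma)+O\{n^{5\eta}a+(nN)^{-1/2}\}.$$

Set $y=u\bar\sigma$. By (5.4), replacing $\phi(u\bar\sigma/\sigma)$ by $\phi(u)$ costs $O(n^{-1}+n^{-1/2}b)$. For small $\eta$, (5.3) completes the proof. □

### 5.4. Upper bounds

**Theorems 2.1 and 3.1(ii).** For $R(1)$, take $\hat H=\hat G$ and use Theorem 4.1, (5.3) and (5.6).

For the two pivots we estimate each term of Theorem 4.2. Suppose a statistic $S\ge0$ satisfies $S^2=\bar\sigma^2+\gamma+\gamma'$. By (5.7) and Taylor's theorem,

$$G(uS)+\tfrac12\gamma G''(uS)=G(u\bar\sigma)+\tfrac12\gamma\{G''(u\bar\sigma)+uG'(u\bar\sigma)/\bar\sigma\}+O(\gamma^2+|\gamma'|).$$

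By (5.2) and (5.4), the expression in braces is $O(\nu+b)$. Since $|\gamma|b\le\gamma^2+b^2$, Theorem 4.1 and (5.3)–(5.6) give

$$\bar E\sup_{|u|\le u_0}|\hat G(uS)-G(u\bar\sigma)|\le C(r_*+\rho+\bar E|\gamma'|).$$

For $\check\sigma$ take $S=\check\sigma$, so that $\gamma'=0$.

For $\hat\sigma$ put $S_0^2=\frac23\operatorname{av}D_i^2$. Lemma 2.1, applied to $z^2-\psi(z)$, gives $E|S_0^2-ES_0^2-\gamma|\le Cr_T$. If $\rho=n^{-2s}$, take $S=S_0$ and note that $\bar E|ES_0^2-\bar\sigma^2|\le C\rho$.

Otherwise $\rho\ge n^{-1/2}$, and we take $S=\hat\sigma$. In $\hat\sigma^2-S_0^2$, the coefficients of the squares $e_i^2$ have absolute sum $O(n^{-1})$. The remaining random terms are linear terms and products of distinct errors, and their sum has variance $O(n^{-1})$. In both cases $\bar E|\gamma'|\le C(r_T+\rho)$.

When $p\ge3$ we must also estimate $\mu_3$. Estimate $Ee_1^3$ by $\frac43\operatorname{av}D_i^3$ and $\sigma^2$ by $\hat\sigma^2$, each truncated to its known range. Lemma 2.1 gives

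$$\bar E|\hat\mu_3-\mu_3|\le C\max_{1\le y\le n^{1/p}}y^3q(y)+Cn^{-2s}.$$

This error is multiplied by $\sum w_i/n=O(N^{1/2}/n)$. For $y\le\sqrt N$ we have $N^{1/2}n^{-1}y^3q(y)\le r_*$. For $\sqrt N\le y\le n^{1/p}$ the same quantity is at most $N^{1/2}yq(y)\le Nq(\sqrt N)\le r_*$. Also $n^{-1/2-2s}\le\rho$. This proves the bounds.

Finally, (5.4) and (5.5) show that truncation to $\mathcal J$ gives a consistent estimator and changes $H$ by $O(a)$. □

**Theorem 3.2(iii).** If $\beta=1$, then $s>1/4$, and the truncated $\hat\sigma$ suffices for $p\ge6$.

Let $\beta<1$. Put $k=\lceil n^\beta\rceil$ and $\epsilon=(k/n^2)^{2s}$, so that $\epsilon\le k^{-1/2}$. Fix $J$ with $k^{-J/2}\le n^{-2}$. Let $\xi$ have the Gauss–Hermite law with $J+1$ atoms, whose first $J$ moments are standard normal.

From the first two responses in each of $2k$ close triples, form $Z_l=(Y-Y')^2/2$. Put $Z_0=(e_1-e_2)^2/2$, with cumulants $\omega_j$. Since $e_1-e_2$ is symmetric,

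$$EZ_l^j=EZ_0^j+O(\epsilon),\qquad j\le J.\tag{5.12}$$

Choose $A$ so that $A^2\sigma^4-\omega_2\ge1$ for all $F$. Let $m_1,\dots,m_J$ be the formal moments corresponding to the cumulants

$$0,\quad A^2\sigma^4-\omega_2,\quad -k^{-1/2}\omega_3,\quad\dots,\quad -k^{1-J/2}\omega_J.\tag{5.13}$$

Each $m_j$ is a polynomial of degree at most $J$, with bounded coefficients, in the moments of $Z_0$. Split $Z_{k+1},\dots,Z_{2k}$ into $J$ groups of nearly equal size. Estimate each monomial by a product of sample moments from different groups. The resulting estimators satisfy $E\hat m_j=m_j+O(\epsilon)$. For large $p$, Rosenthal's inequality shows that $|\hat m_j-m_j|$ exceeds any given positive constant with probability $O(n^{-4})$.

Multiply the atoms of $\xi$ by $\hat m_2^{1/2}$. Solve the Vandermonde system for weights on these atoms with total mass one and moments $\hat m_1,\dots,\hat m_J$. The $m_j$ are within $O(k^{-1/2})$ of the moments of $m_2^{1/2}\xi$. So, except with probability $O(n^{-4})$, we have $\hat m_2\in[1/2,C]$ and the weights are positive. In that case draw $\zeta$ from this law, and otherwise put $\zeta=0$. Then $\zeta$ is bounded and $E\zeta^j=m_j+O(\epsilon+n^{-2})$.

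Put

$$v=k^{-1}\sum_{l=1}^kZ_l+k^{-1/2}\zeta,$$

and let $\tilde\sigma$ be $\max(v,0)^{1/2}$ truncated to $\mathcal J$. We have $E|v-\sigma^2|^j\le Ck^{-j/2}$ for $j\le J+1$, so $\tilde\sigma$ has the required precision.

The two parts of $v$ are independent, and (5.13) cancels the higher cumulants of the first part. By (5.12),

$$E(v/\sigma^2-1)^j=E(Ak^{-1/2}\xi)^j+O(\epsilon+n^{-2}),\qquad j\le J.$$

Also $v$ is independent of $U$, because close triples have zero weights. Taylor expansion of $G$ therefore gives

$$H(u)=E\,G\{u\sigma(1+Ak^{-1/2}\xi)^{1/2}\}+O(\epsilon+n^{-2}).$$

It remains to estimate the distribution function of $U/\sigma$. Let $\kappa_j$ be the cumulants of $F$. For large $M$ and $|t|\le\log n$,

$$\log Ee^{\mathrm itU/\sigma}=-\frac{t^2}2+\sum_{j=3}^M\frac{\kappa_j}{\sigma^j}\Big(\sum_iw_i^j\Big)\frac{(\mathrm it)^j}{j!}+O(n^{-2}|t|^{M+1}).$$

Form the empirical cumulants of the $D_i$ from sample moments truncated to their known ranges. They estimate $\{1+2(-\frac12)^j\}\kappa_j+\lambda_j$ with mean absolute error $O(n^{-1/2})$. Lemma 5.1 then gives bounded estimators of $\kappa_j/\sigma^j$ with error $O(n^{-1/2}+\rho)$. Substitute them, exponentiate and apply $\mathcal I$. Since $\sum w_i^j=O(N^{-1/2})$ for $j\ge3$, the error is $O\{N^{-1/2}(n^{-1/2}+\rho)\}$. □

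### 5.5. Lower bounds due to the tails

Take $g=0$ and $e=Z+y(Z'-\mu)$, where $y\ge1$, $Z$ is standard normal, and $Z'$ is independent Poisson with mean $\mu$. For a small constant $c_2$, compare

$$\mu=c_2y^{-p}\qquad\text{and}\qquad\mu=c_2\{y^{-p}+q(y)\}.$$

Both laws satisfy (d). The Kullback–Leibler divergence between the two samples is at most $nc_2q(y)^2y^p\le c_2$. By the two-point argument, $R$ is at least a constant multiple of any separation between the two functions $H$ that holds on all good designs.

We have $Ee^{\mathrm itU}=\exp\{-t^2/2+\mu\Theta(t)\}$, where

$$\Theta(t)=\sum_i(e^{\mathrm itw_iy}-1-\mathrm itw_iy).$$

Therefore

$$\frac\partial{\partial\mu}P(U\le u)=-\frac1\pi\int_0^\infty\operatorname{Im}(e^{-\mathrm itu}\Theta e^{\mu\Theta})\,e^{-t^2/2}\frac{dt}t.\tag{5.14}$$

Note that $\operatorname{Re}\Theta\le0$, $|\Theta|\le t^2y^2/2$ and $\mu y^2\le2c_2$. If $y\le c_2\sqrt N$, it follows that for $t>0$,

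$$\Theta e^{\mu\Theta}=-\tfrac12y^2\{t^2+O(c_2t^3+c_2t^4)\},$$

$$\operatorname{Im}(\Theta e^{\mu\Theta})=\{1+O(\mu|\Theta|)\}\operatorname{Im}\Theta=-\tfrac16y^3\Big(\sum w_i^3\Big)\{t^3+O(c_2t^5)\}.$$

For small $c_2$, (5.14) is thus at most $-cy^2$ at $u=1$, and at least $cy^3N^{-1/2}$ at $u=0$. Restricting $y$ to $[1,c_2\sqrt N]$ changes $r_U$ and $r_*$ only by constant factors. Hence $R(1)\ge cr_U$. Since $H(0)=P(U\le0)$ for every positive $\tilde\sigma$, Theorem 3.1(i) follows too.

It remains to show that $R(\hat\sigma)\ge cr_T$. Given any large constant $C'$, we have $r_T\asymp r_*$ unless $p<4$ and $n^{1/p}\ge C'\sqrt N$. In that case take $y=n^{1/p}$. Then $\mu$ is $c_2/n$ or $2c_2/n$, and $r_T\asymp y^2/n\ge n^{-1/2}$.

Except with probability $O(N\mu)$, no Poisson jump occurs in the kernel window. So $G=\Phi+O(N\mu+\sqrt Ny\mu+n^{-2})$, and Theorem 4.2 gives

$$H(1)=\Phi\big(\sqrt{1+\mu y^2}\big)+O(\mu y^2/C')+o(y^2/n).$$

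For large $C'$ the two values differ by at least $cy^2/n$, as required. □

### 5.6. Lower bounds due to the mean

**Two models.** Let $0<\delta\le1/(2n)$ and $\epsilon=c_3\delta^{2s}$. Fix $M\ge4+1/s$. Let the $\xi_l$ be independent copies of a bounded variable whose first $M$ moments are standard normal. Put $\omega(z)=\cos(\pi z/2)$ on $[-1,1]$ and $\omega=0$ elsewhere, so that $\sum_l\omega(z-l)^2=1$.

Under $P_0$, $g=0$ and the errors are normal with variance $\sigma_0^2=1+\epsilon$. Under $P_1$, the errors are standard normal and

$$g(z)=\epsilon^{1/2}\sum_l\xi_l\,\omega(z/\delta-l).$$

For small $c_3$, every such $g$ satisfies (e).

Put $v_l=\{\epsilon^{1/2}\omega(x_i/\delta-l)\}_{i\le n}$ and $\epsilon\Gamma=\sum_lv_lv_l^{\mathsf T}$. The matrix $\Gamma$ has unit diagonal and entries in $[0,1]$, and $\Gamma_{ij}=0$ if $|x_i-x_j|\ge2\delta$. In a regular design $\Gamma=I$. Consider the bounds

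$$\sum_{i\ne j}\Gamma_{ij}\le Cn^2\delta,\qquad|\Gamma w|^2\le C,\qquad\sum_l|v_l|^{M+1}\le Cn\epsilon^{(M+1)/2}\le C\epsilon^2.\tag{5.15}$$

They hold under $\bar E$, because the number of points in an interval of length $4\delta$ is binomial with mean $O(n\delta)=O(1)$.

Given an estimator $\hat H$, Markov's inequality lets us fix a good design on which (5.15) holds. We may also require that the conditional risks of $\hat H$, and of $\tilde\sigma$ where relevant, are at most constant multiples of their unconditional values under $P_0$ and $P_1$. We work with this design.

Put $\theta=\sum w_ig(x_i)$, so that $U=w^{\mathsf T}Y-\theta$. By (5.15), $E_1\theta^4\le C\epsilon^2$. Let $P'$ be the version of $P_1$ with normal $\xi_l$. For measurable $\Xi$ with $|\Xi|\le1$,

$$|E_1\Xi(Y)-E'\Xi(Y)|+|E_1\theta\Xi(Y)-E'\theta\Xi(Y)|\le C\epsilon^2.\tag{5.16}$$

To see this, integrate out the normal errors. The $j$th derivative in $\xi_l$ of the conditional mean of $\Xi(Y)$ is $O(|v_l|^j)$, and $|\partial\theta/\partial\xi_l|\le|v_l|$. Replace the $\xi_l$ one at a time, expand to order $M$, and use (5.15).

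Under $P'$, $Y$ is centred normal with covariance $I+\epsilon\Gamma$. Let $L$ be its likelihood ratio with respect to $P_0$. Write the eigenvalues of $(I+\epsilon\Gamma)/\sigma_0^2$ as $1+z_i$, and put $\vartheta^2=\sum z_i^2$. Then $\vartheta^2\le C\epsilon^2n^2\delta$, and $\vartheta=0$ in a regular design. For $1\le j\le1/(2\vartheta)$,

$$E_0L^j=\prod_i(1+z_i)^{(1-j)/2}\{1-(j-1)z_i\}^{-1/2}\le e^{j^2\vartheta^2}.$$

Taking $j=2$ and $j=1/(2\vartheta)$ gives, for small $\vartheta$,

$$E_0(L-1)^2\le C\vartheta^2,\qquad P'(L>2)\le C2^{-1/(2\vartheta)}.\tag{5.17}$$

**Completion of Theorem 2.1.** Take $\delta=c_4\rho^{1/(2s)}$, so that $\epsilon\asymp\rho$ and $\vartheta^2\le Cc_4$. By (5.16) and (5.17), the total variation distance between $P_0$ and $P_1$ can be made as small as we wish by choice of $c_4$.

The two values of $P(U\le1)$ are $\Phi(1/\sigma_0)$ and $\Phi(1)$. Hence $R(1)\ge c\rho$.

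For $\hat\sigma$, by Section 5.5 we may assume that $\rho/r_T$ exceeds a large constant. Theorem 4.2 gives $H(1)=\Phi(1)+O(r_T)$ under $P_0$. For each $g$ drawn under $P_1$ it gives

$$H(1)=\Phi(\sqrt{1+b})+O(r_T+n^{-1/2}b).$$

Now $b\le C\epsilon$ always, while $E_1b\ge\epsilon(1-Cn\delta)\ge\epsilon/2$ by (5.15). So $P_1(b\ge\epsilon/4)\ge c_5$, where $c_5$ does not depend on $c_4$. Choose $c_4$ so that the total variation distance is below $c_5/2$.

Let $r'$ be the risk of $\hat H$, and let $c$ be small. The event $\hat H(1)>\Phi(1)+c\epsilon$ has probability at most $Cr'/\epsilon$ under $P_0$, and at least $c_5-Cr'/\epsilon$ under $P_1$. Hence $r'\ge c\rho$. □

**Proof of Theorem 3.2(i).** The term $(nN)^{-1/2}$ follows from Theorem 3.1(i). For the other term keep the same $\delta$, and in both models add an independent centred Poisson variable with parameter 1 to each error. This cannot increase the total variation distance.

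Let $v\in[1,1+\epsilon]$ be the variance of the normal component. Then $Ee^{\mathrm itU}=\exp\{-vt^2/2+\Theta(t)\}$, with $y=1$, and

$$\begin{aligned}\frac\partial{\partial v}P(U\le0)&=\frac1{2\pi}\int_0^\infty t\operatorname{Im}Ee^{\mathrm itU}\,dt\\&=-\frac{\sum w_i^3}{12\pi}\int_0^\infty t^4e^{-(v+1)t^2/2}\,dt+O(N^{-1}).\end{aligned}$$

The two values of $H(0)$ therefore differ by at least $cN^{-1/2}\rho$. □

**Proof of Theorems 3.1(iii) and 3.2(ii).** Take $\delta=1/(2n)$ in the regular case and $\delta=c_4n^{\beta-2}$ in the random case. By part (i) of each theorem, it suffices to prove that $R(\tilde\sigma)\ge c\epsilon$. In the random case $\vartheta^2\le Cc_4\epsilon^2n^\beta\le n^{-c}$, because $\beta<8s/(4s+1)$. So $P'(L>2)=o(\epsilon)$ in both cases.

Let $\Upsilon$ be smooth, even, not identically zero, supported on $[-1,1]$ and nonincreasing on $[0,1]$. Since $U$ is normal in both models,

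$$E_1\Upsilon(U/\sigma_0)-E_0\Upsilon(U/\sigma_0)\ge c_6\epsilon,\tag{5.18}$$

where $c_6>0$ depends only on $\Upsilon$. We show that studentizing cannot remove this difference. Put

$$\Xi(z)=\Upsilon\{(w^{\mathsf T}Y-z)/\tilde\sigma\}-\Upsilon\{(w^{\mathsf T}Y-z)/\sigma_0\}.$$

Because $\tilde\sigma\in\mathcal J$, the functions $\Xi,\Xi',\Xi''$ are bounded by $C|\tilde\sigma-\sigma_0|$. Any auxiliary randomization is treated as part of the data. Replacing $\sigma_0$ by $\tilde\sigma$ changes the left side of (5.18) by

$$E_1\Xi(\theta)-E_0\Xi(0)=\{E_1\Xi(0)-E_0\Xi(0)\}+E_1\theta\Xi'(0)+O(E_1\theta^2|\tilde\sigma-\sigma_0|).$$

The third term is $o(\epsilon)$, by the Cauchy–Schwarz inequality and consistency.

For the second term, note that $E'(\theta\mid Y)=\epsilon w^{\mathsf T}\Gamma(I+\epsilon\Gamma)^{-1}Y$ has variance at most $\epsilon^2|\Gamma w|^2$. By (5.15), (5.16) and consistency, this term is also $o(\epsilon)$.

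By (5.16) and (5.17), the first term is at most $C\vartheta\{E_0(\tilde\sigma-\sigma_0)^2\}^{1/2}+C\epsilon^2$ in absolute value. This is $O(\epsilon^2)$ in the regular case, and at most $Cc_4^{1/2}\epsilon+C\epsilon^2$ in the random case. For small $c_4$ we conclude that

$$E_1\Upsilon(U/\tilde\sigma)-E_0\Upsilon(U/\tilde\sigma)\ge c_6\epsilon/2.$$

The mean of $\Upsilon(U/\tilde\sigma)$ is $-\int\Upsilon'H$. Denote it by $\mathsf m_0$ under $P_0$, and by $\mathsf m_g$ for a given $g$ under $P_1$. Let $\hat H$ have risk $r'$. We may assume that $0\le\hat H\le1$, so $\hat{\mathsf m}=-\int\Upsilon'\hat H$ is bounded. By (5.16),

$$\begin{aligned}c_6\epsilon/2&\le E_1|\hat{\mathsf m}-\mathsf m_g|+E_1|\hat{\mathsf m}-\mathsf m_0|\\&\le Cr'+2E_0|\hat{\mathsf m}-\mathsf m_0|+CP'(L>2)+C\epsilon^2\\&\le Cr'+o(\epsilon).\end{aligned}$$

Hence $r'\ge c\epsilon$. □
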